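# The Split Common Fixed Point Problem for Directed Operators: Exact Conditions for Multistep Algorithms with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

We study multistep versions, with constant real coefficients, of the Censor–Segal algorithms for consistent split common fixed point problems in Hilbert space. The operators are directed and satisfy the usual demiclosedness condition. For the two-operators algorithm with finitely many inertial, delay and relaxation terms, we give an explicit condition that is necessary and sufficient for weak convergence on all such problems. For any finite number of operators, we give an exact criterion under a nondegeneracy assumption on the coefficients. Exact step-size ranges for inertial and delayed algorithms follow.

## 1. Introduction

This paper determines which multistep forms of the Censor–Segal algorithm, with constant coefficients, solve the *split common fixed point problem* (SCFPP) for directed operators. The coefficients may have either sign, and the answer includes the boundary of the parameter region.

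**Problem 1.1.** *Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. For operators $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$, find a point of*

$$\Gamma:=\{x\in\cap_{i=1}^p\operatorname{Fix}U_i \mid Ax\in\cap_{j=1}^r\operatorname{Fix}T_j\}.$$

Censor and Segal [8] introduced this problem. It extends the split feasibility problem of Censor and Elfving [7], whose multiple-sets form is used in radiation therapy planning [6]. For $p=r=1$, they generalized Byrne's CQ-algorithm [3] to

$$x^{k+1}=U\big(x^k+\gamma A^*(T-I)(Ax^k)\big). \tag{1}$$

Their main result [8, Theorem 3.6] concerns Euclidean spaces. It states that (1) converges to a solution when $U,T$ are directed, $U-I$ and $T-I$ are closed at $0$, $\Gamma\neq\varnothing$, and $0<\gamma<2/L$, where $L=\|A\|^2$. Weak convergence in Hilbert space was obtained by Moudafi [18], Wang and Xu [21] and Cegielski [4]. Cegielski, Reich and Zalas [5] proved strong and linear convergence under regularity assumptions.

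Many authors have added earlier iterates to steps of this kind. Alvarez and Attouch [1] allowed an inertial parameter below $1/3$ in the proximal point method. Lorenz and Pock [15] treated forward–backward splitting, Maulén, Fierro and Peypouquet [16] treated quasi-nonexpansive operators, and Iyiola and Shehu [13] used two inertial terms. Combettes and Glaudin [9] studied general affine combinations of past iterates, and Heaton and Censor [12] studied delays. These convergence theorems give sufficient conditions.

We consider the iteration

$$\sum_{n\ge0}c_nx^{k-n}=U\Big(\sum_{n\ge1}a_nx^{k-n}+\gamma A^*(T-I)\Big(A\sum_{n\ge1}b_nx^{k-n}\Big)\Big). \tag{2}$$

The sums are finite, each list of coefficients adds up to $1$, and $c_0>0$. Theorem 4.4 characterizes the coefficients and step sizes for which (2) converges weakly on every consistent problem with directed operators, demiclosedness and $\|A\|^2\le L$. Its central condition is

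$$\gamma L\,|c(\zeta)-b(\zeta)|^2\le 4\operatorname{Re}\big[(c(\zeta)-a(\zeta))\overline{c(\zeta)}\big]\qquad(|\zeta|=1),$$

where $a(\zeta)=\sum a_n\zeta^n$, and similarly for $b$ and $c$. A root condition and a sign test at the points of equality complete the criterion. For (1), it reduces to $\gamma<2/L$.

The method has precedents. Frequency-domain inequalities underlie Dahlquist's G-stability theory [10], and Lessard, Recht and Packard [14] applied the related control-theoretic tools to optimization algorithms. Megretski and Treil [17] proved that multiplier tests are lossless for integral quadratic constraints. Upadhyaya, Banert, Taylor and Giselsson [20] characterized the existence of quadratic Lyapunov inequalities within a prescribed class. Goujaud, Taylor and Dieuleveut [11] used rotating orbits as counterexamples. Our energy estimate belongs to this tradition. To our knowledge, the characterization of convergence itself for directed operators, including the boundary cases, is new.

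Two limitations should be stated. Our counterexamples use discontinuous directed operators, so for smaller classes, such as projections, we prove only sufficiency. Also, outside the family (2), a degenerate part of the boundary is left undecided.

Section 2 collects preliminaries. Section 3 proves a criterion for any finite number of operators. Sections 4 and 5 treat the two-operators algorithm and the parallel algorithm, and Section 6 computes special cases.

## 2. Directed operators

The following class is due to Bauschke and Combettes [2].

**Definition 2.1.** An operator $S$ on a real Hilbert space, with $\operatorname{Fix}S\ne\varnothing$, is *directed* if

$$\langle x-Sx,\,Sx-z\rangle\ge0\quad\text{for all }x\text{ and all }z\in\operatorname{Fix}S. \tag{3}$$

The operator $S-I$ is *demiclosed at* $0$ if $y^n\rightharpoonup y$ and $Sy^n-y^n\to0$ imply $Sy=y$.

In Euclidean space, demiclosedness is the closedness assumed in [8]. Inequality (3) implies $\|x-Sx\|\le\|x-z\|$.

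Fix $L>0$. We call an instance of Problem 1.1 *admissible* if all $U_i,T_j$ are directed, all $U_i-I$ and $T_j-I$ are demiclosed at $0$, $\|A\|^2\le L$, and $\Gamma\ne\varnothing$. The next lemma is known, see [4, 5, 21].

**Lemma 2.2.** *In an admissible problem, $V_j:=I+L^{-1}A^*(T_j-I)A$ is directed, $\operatorname{Fix}V_j=A^{-1}(\operatorname{Fix}T_j)$, and $V_j-I$ is demiclosed at $0$.*

**Proof.** Let $Az\in\operatorname{Fix}T_j$, $u=(I-T_j)(Ax)$ and $g=x-V_jx=L^{-1}A^*u$. By (3),

$$\langle g,x-z\rangle=L^{-1}\langle u,Ax-Az\rangle\ge L^{-1}\|u\|^2\ge\|g\|^2 .$$

Thus $g=0$ exactly when $u=0$, and $V_j$ is directed. If $y^n\rightharpoonup y$ and $y^n-V_jy^n\to0$, the same inequality gives $(I-T_j)(Ay^n)\to0$. Hence $Ay\in\operatorname{Fix}T_j$. $\square$

Put $m=p+r$, and let $S_1,\dots,S_m$ list the $U_i$ and $V_j$ in a fixed order. Then $\Gamma=\cap_i\operatorname{Fix}S_i$. Conversely, every list of directed operators $S_i$ with a common fixed point, and with each $S_i-I$ demiclosed at $0$, comes from an admissible problem. Indeed, take $A=\sqrt L\,I$ and $T_j(y)=\sqrt L\,V_j(y/\sqrt L)$.

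We write $\mathbb T$ for the unit circle and complexify spaces when needed. A polynomial $f=\sum f_n\zeta^n$ acts on sequences by $(fy)^k:=\sum f_ny^{k-n}$. We use two standard facts.

*Gram limits.* Given countably many bounded sequences of vectors, a diagonal argument yields a common subsequence along which all their mutual inner products converge. The limits form a positive semidefinite kernel, so they are the inner products of vectors in some Hilbert space. We call these vectors a *Gram limit*.

*Bounded solutions of recurrences.* Let $f\ne0$. If $\{Y^k\}_{k\in\mathbb Z}$ is bounded and $fY=0$, then

$$Y^k=\sum_{\zeta\in\mathbb T,\ f(\zeta)=0}y_\zeta\,\zeta^{-k} \tag{4}$$

with constant vectors $y_\zeta$. The same holds on the half-line $k\le0$ if all zeros of $f$ lie on $\mathbb T$. In both cases the general solution is an exponential polynomial, and boundedness excludes its other terms.

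## 3. Stationary algorithms for the SCFPP

**Definition 3.1.** A *scheme* is a sequence of real $m\times m$ matrices $h(n)$, $n\ge0$, such that $h(0)$ is strictly lower triangular and

$$\tilde h_{ij}(n):=h_{ij}(n)-\lambda_j=O(\mu^n)$$

for some $\lambda_1,\dots,\lambda_m>0$ and $\mu\in(0,1)$.

**Algorithm 3.2.**

**Initialization:** *Choose $s\in H_1$ and vectors $e_i^k\in H_1$ with $\sum_{k,i}\|e_i^k\|<\infty$.*

**Iterative step:** *For $k\ge0$ and $i=1,\dots,m$, in this order, compute*

$$w_i^k=s+e_i^k-\sum_{n=0}^k\sum_{j=1}^m h_{ij}(n)g_j^{k-n},\qquad g_i^k=w_i^k-S_iw_i^k. \tag{5}$$

The vectors $e_i^k$ will account for the initial points of a multistep recursion. Write $g^k=(g_1^k,\dots,g_m^k)$, with $g^k=0$ for $k<0$, and put

$$s^k:=s-\sum_{l\le k}\sum_j\lambda_jg_j^l .$$

Then $s^{-1}=s$ and

$$w_i^k=s^k+e_i^k-\sum_{n\ge0}\big(\tilde h(n)g^{k-n}\big)_i. \tag{6}$$

For $z\in\Gamma$, inequality (3) gives

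$$\kappa_i^k(z):=\langle g_i^k,\,w_i^k-g_i^k-z\rangle\ge0. \tag{7}$$

With $\Lambda=\operatorname{diag}(\lambda)$, define

$$D(\zeta):=\sum_{n\ge0}\tilde h(n)\zeta^n,\qquad M(\zeta):=\lambda\lambda^t+2\Lambda+\Lambda D(\zeta)+D(\zeta)^*\Lambda .$$

The next definition records the value of (7) on a pure oscillation $g^k=v\zeta^{-k}$, $s^k-z=\xi\zeta^{-k}$.

**Definition 3.3.** A *mode* is a triple $(\zeta,\xi,v)\in\mathbb T\times\mathbb C\times(\mathbb C^m\setminus\{0\})$ with $(\zeta-1)\xi=\lambda^tv$. Its *slack* is the vector $\sigma\in R^m$ given by

$$\sigma_i:=\operatorname{Re}\big[\overline{v_i}\,\big(\xi-v_i-(D(\zeta)v)_i\big)\big].$$

The mode is *null* if $M(\zeta)v=0$. The scheme is *resonant* if the slacks of some nonempty finite family of modes add up to a vector with nonnegative coordinates.

Since $2\operatorname{Re}(\bar\zeta-1)=-|\zeta-1|^2$, every mode satisfies

$$2\lambda^t\sigma=-v^*M(\zeta)v. \tag{8}$$

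**Lemma 3.4.** *A scheme is nonresonant if and only if $M$ is positive semidefinite on $\mathbb T$ and no nonempty finite family of null modes has total slack zero.*

**Proof.** Suppose that $M\succeq0$ on $\mathbb T$. By (8) and the positivity of $\lambda$, a family with nonnegative total slack consists of null modes and has total slack zero. It remains to show that the scheme is resonant if $M\succeq0$ fails.

By continuity, it then fails at some $\zeta\ne1$. For this $\zeta$, every $v\ne0$ determines a mode, so (8) gives a mode with $\lambda^t\sigma>0$. Put

$$t=\lambda^t\sigma\Big/\sum_i\lambda_i,\qquad u=t\mathbf 1-\sigma ,$$

where $\mathbf 1=(1,\dots,1)^t$. If $u=0$, this mode suffices. Otherwise $\lambda^tu=0$, so $(1,1/\varepsilon,\varepsilon u)$ is a mode, with slack $u+O(\varepsilon^2)$. The two slacks add up to $t\mathbf 1+O(\varepsilon^2)$, which is positive for small $\varepsilon>0$. $\square$

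In the next two lemmas the problem is admissible. We put

$$R_n:=1+\max_{k\le n}\|g^k\|,\qquad \hat g_n(\zeta):=\sum_{k=0}^ng^k\zeta^k,$$

and integrate over $\mathbb T$ with respect to normalized arc length.

**Lemma 3.5.** *Let $M\succeq0$ on $\mathbb T$ and $z\in\Gamma$. There is a constant $K$ such that, for all $n$,*

$$\|s^n-z\|^2+\sum_{k=0}^n\sum_i\kappa_i^k(z)+\int\langle M\hat g_n,\hat g_n\rangle\le KR_n. \tag{9}$$

*If also $g^k\to0$, then $s^k$ and all $w_i^k$ converge weakly to the same point of $\Gamma$.*

**Proof.** We have $s^{k-1}-s^k=\sum_i\lambda_ig_i^k$. Substituting (6) in (7) therefore gives

$$\begin{aligned}2\sum_i\lambda_i\kappa_i^k(z)={}&\|s^{k-1}-z\|^2-\|s^k-z\|^2-\Big\|\sum_i\lambda_ig_i^k\Big\|^2\\&-2\Big\langle\Lambda g^k,\ g^k+\sum_{l\ge0}\tilde h(l)g^{k-l}-e^k\Big\rangle .\end{aligned}$$

Summing over $k$ and using Parseval's identity, we obtain

$$\|s^n-z\|^2+2\sum_{k=0}^n\sum_i\lambda_i\kappa_i^k(z)+\int\langle M\hat g_n,\hat g_n\rangle=\|s-z\|^2+2\sum_{k=0}^n\langle\Lambda g^k,e^k\rangle. \tag{10}$$

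All terms on the left are nonnegative, and $\sum\|e^k\|<\infty$. This proves (9).

If $g^k\to0$, then $R_n$ and $s^n$ are bounded, and $w_i^k-s^k\to0$ by (6). By demiclosedness, every weak cluster point of $\{s^k\}$ lies in $\Gamma$. We finish with Opial's argument [19]. For two such points $z,z'$,

$$\langle s^{k-1}-s^k,z'-z\rangle=\sum_i\lambda_i\big(\kappa_i^k(z)-\kappa_i^k(z')\big),$$

which is summable by (9). Hence $\langle s^k,z'-z\rangle$ converges, and this forces $z=z'$. $\square$

**Lemma 3.6.** *If the scheme is nonresonant and $\det M\not\equiv0$ on $\mathbb T$, then $g^k\to0$.*

**Proof.** By Lemma 3.4, $M\succeq0$. The function $\det M(e^{i\omega})$ is real analytic, so it has finitely many zeros on $\mathbb T$, each of finite order. Let $Z_0$ consist of these zeros and the point $1$. This set is invariant under conjugation, so $\chi(\zeta):=\prod_{\zeta'\in Z_0}(\zeta-\zeta')$ has real coefficients.

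The eigenvalues of $M$ are bounded, so the smallest is at least a positive constant times $\det M$. Consequently $M\succeq\varepsilon|\chi|^{2\tau}I$ for some $\varepsilon>0$ and some positive integer $\tau$. Fix $z\in\Gamma$. By (9) and Parseval's identity, after enlarging $K$,

$$\|s^n-z\|^2+\sum_{k=0}^n\Big(\sum_i\kappa_i^k(z)+\|(\chi^\tau g)^k\|^2\Big)\le KR_n. \tag{11}$$

Suppose that $g^k\not\to0$. Then there are $n_\nu\to\infty$ along which $\|g^{n_\nu}\|/R_{n_\nu}$ stays away from zero. This is clear if $R_n$ is bounded. Otherwise, take indices at which $\|g^n\|$ reaches a new maximum.

For $k\le0$, consider the vectors

$$g_i^{n_\nu+k}/R_{n_\nu},\qquad (s^{n_\nu+k}-z)/R_{n_\nu}.$$

They are uniformly bounded, by the definition of $R_n$ and (11). Let $G_i^k,X^k$ be a Gram limit. Then $G^0\ne0$.

For fixed $k\le0$, the summand of index $n_\nu+k$ in (11), divided by $R_{n_\nu}^2$, tends to zero. If $R_n$ is bounded, this holds because the series converges. Otherwise, the quotient is at most $K/R_{n_\nu}\to0$. Passing to the limit, with dominated convergence in (6), we obtain for all $k\le0$

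$$(\chi^\tau G)^k=0,\qquad X^{k-1}-X^k=\sum_i\lambda_iG_i^k, \tag{12}$$

$$\Big\langle G_i^k,\ X^k-G_i^k-\sum_{n\ge0}(\tilde h(n)G^{k-n})_i\Big\rangle=0\qquad(i=1,\dots,m). \tag{13}$$

Since $\zeta-1$ divides $\chi$, we also have $\chi^{\tau+1}X=0$. By (4),

$$G^k=\sum_{\zeta\in Z_0}v_\zeta\zeta^{-k},\qquad X^k=\sum_{\zeta\in Z_0}\xi_\zeta\zeta^{-k},$$

and (12) gives $(\zeta-1)\xi_\zeta=\sum_i\lambda_iv_{\zeta,i}$. Taking Cesàro means of (13) over $k=0,-1,-2,\dots$ eliminates the products of distinct frequencies. Thus

$$\sum_{\zeta\in Z_0}\operatorname{Re}\big\langle v_{\zeta,i},\ \xi_\zeta-v_{\zeta,i}-(D(\zeta)v_\zeta)_i\big\rangle=0\qquad(i=1,\dots,m).$$

Expand the finitely many vectors $\xi_\zeta,v_{\zeta,i}$ in an orthonormal basis of their span. For each $\zeta$, a coordinate in which $v_\zeta$ is nonzero gives a mode, and the other coordinates contribute zero. Since $G^0\ne0$, we obtain a nonempty family of modes with total slack zero. This contradicts nonresonance. $\square$

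We next turn resonance into a counterexample.

**Lemma 3.7.** *For a resonant scheme, there are an admissible problem in a Euclidean space, with $\Gamma=\{0\}$, and a starting point $s$ such that Algorithm 3.2, with $e=0$, satisfies $\|w_i^k\|\ge1$ for all $i,k$.*

**Proof.** Let $(\zeta_l,\xi_l,v_l)$, $l=1,\dots,N$, have nonnegative total slack. Regard $\mathbb C^N$ as a real Euclidean space, and put

$$\Omega=\operatorname{diag}(\zeta_l^{-1}),\quad \xi=(\xi_l)_l,\quad P_i=(v_{l,i})_l,\quad W_i=\big(\xi_l-(D(\zeta_l)v_l)_i\big)_l .$$

Then $\Omega$ is an isometry, and

$$\langle P_i,W_i-P_i\rangle\ge0,\qquad\sum_i\lambda_iP_i=(\Omega^{-1}-I)\xi. \tag{14}$$

The set $J=\{i\mid P_i\ne0\}$ is nonempty. Write $\lambda_J=\sum_{j\in J}\lambda_j$ and $h_i(n)=\sum_{j\in J}h_{ij}(n)$, with $h_i(-1)=0$. Since $h_i(n)=\lambda_J+O(\mu^n)$, we can choose $t\in(\mu,1)$ with

$$\sum_{n\ge0}|h_i(n)-h_i(n-1)|\,(t^{-n}-1)\le\lambda_J/4\quad\text{for all }i.$$

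Choose $k_0$ so that, for every $i$, we have $h_i(k)\ge\lambda_J/2$ when $k\ge k_0$, and the sums $\sum_{n=0}^kh_i(n)$, $0\le k\le k_0$, are largest at $k=k_0$. Put $\rho_k=\min\{1,t^{k-k_0}\}$.

We prescribe the residuals in $\mathbb C^N\times R$ and define the operators afterwards. Set $g_i^k=0$ for $i\notin J$. For $i\in J$, set

$$g_i^k=\begin{cases}(0,1),&0\le k\le k_0,\\ (\Omega^kP_i,\rho_k),&k>k_0.\end{cases}$$

Let $s=(\Omega^{k_0}\xi,K)$, with $K$ to be chosen, and define $w_i^k$ by the first formula in (5).

By (14), the first component of $s^k$ is $\Omega^k\xi$ for $k\ge k_0$. By (6), the first component of $w_i^k$ is then $\Omega^kW_i+O(\mu^{k-k_0})$. Its second component is

$$u_i^k=K-\sum_{n=0}^kh_i(n)\rho_{k-n}\ge K-K_1,$$

where $K_1$ does not depend on $K$, $i$ or $k$. Hence, for $i\in J$ and $k>k_0$,

$$\langle g_i^k,w_i^k-g_i^k\rangle\ge-K_2\mu^{k-k_0}+t^{k-k_0}(K-K_1-1),$$

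with $K_2\ge0$ also independent of $K$, $i$ and $k$. For $k\le k_0$, this inner product is $u_i^k-1$. Taking $K=K_1+K_2+1$ gives

$$u_i^k\ge1,\qquad\langle g_i^k,w_i^k-g_i^k\rangle\ge0\quad\text{for all }i,k. \tag{15}$$

We check that equal points have been assigned equal residuals. Since $1\le\rho_{k-n}/\rho_k\le t^{-n}$, for $k>k_0$ we have

$$u_i^{k-1}-u_i^k=\sum_{n=0}^k\big(h_i(n)-h_i(n-1)\big)\rho_{k-n}\ge\rho_k\big(h_i(k)-\lambda_J/4\big)>0 .$$

By the choice of $k_0$, it follows that $u_i^k<u_i^l$ whenever $k>k_0$ and $l<k$. Thus $w_i^k=w_i^l$ with $k\ne l$ is possible only for $k,l\le k_0$, where the residuals agree.

For $i\notin J$, let $S_i=I$. For $i\in J$, let $S_iw_i^k=w_i^k-g_i^k$, and let $S_ix=0$ at all other points. For $i\in J$, (15) shows that $\operatorname{Fix}S_i=\{0\}$ and that $S_i$ is directed. Moreover, $\|g_i^k\|\ge\min\{1,\|P_i\|\}$. A sequence with $y^n-S_iy^n\to0$ therefore eventually avoids the points $w_i^k$, and so tends to $0$. Hence $S_i-I$ is closed at $0$.

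By induction, Algorithm 3.2 reproduces the prescribed sequences, and (15) gives $\|w_i^k\|\ge1$. $\square$

**Theorem 3.8.** *Consider Algorithm 3.2 with a fixed scheme.*

(i) *If the scheme is resonant, the algorithm fails to approach $\Gamma$ for some admissible problem in a Euclidean space and some starting point, even with $e=0$.*

(ii) *If the scheme is nonresonant and $\det M\not\equiv0$ on $\mathbb T$, then, for every admissible problem and every initialization, all sequences $\{w_i^k\}_k$ converge weakly to one point of $\Gamma$.*

(iii) *If $M\succeq\varepsilon I$ on $\mathbb T$ for some $\varepsilon>0$, then* (ii) *applies. If also $e=0$, then $\sum_k\|g^k\|^2\le\operatorname{dist}(s,\Gamma)^2/\varepsilon$.*

**Proof.** Part (i) is Lemma 3.7. Part (ii) follows from Lemmas 3.4–3.6. Part (iii) follows from Lemma 3.4 and (10). $\square$

## 4. The two-operators problem

Let $p=r=1$ and $\gamma>0$. Let $a,b,c$ be real polynomials with

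$$a(0)=b(0)=0,\qquad c(0)>0,\qquad a(1)=b(1)=c(1)=1 .$$

**Algorithm 4.1.**

**Initialization:** *Choose the required points $x^{-1},x^{-2},\dots$ in $H_1$.*

**Iterative step:** *For $k\ge0$, compute $x^k$ from* (2).

We call a multistep algorithm *universally convergent* if $x^k$ converges weakly to a point of $\Gamma$ for every admissible problem and all initial points. A real polynomial $f$ satisfies the *root condition* if $f=(1-\zeta)q$, where $q(0)>0$ and $q$ has no zero in $|\zeta|\le1$. In that case $q(1)>0$.

The following lemma converts recursions into schemes.

**Lemma 4.2.** *Let $f=(1-\zeta)q$ satisfy the root condition. Let $\theta_j>0$, let $B$ be a real strictly lower triangular matrix, and let $b_1,\dots,b_m$ be real polynomials with $b_i(0)=0$ and $b_i(1)=1$. Consider the recursion*

$$w_i^k=(b_ix)^k-(Bg^k)_i,\qquad g_i^k=w_i^k-S_iw_i^k,\qquad(fx)^k=-\sum_j\theta_jg_j^k. \tag{16}$$

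(i) *This is Algorithm 3.2 for a scheme with $\lambda_j=\theta_j/q(1)$, and $s^k=(qx)^k/q(1)$. If the initial points coincide, then $s$ is their common value and $e=0$.*

(ii) *If $g^k\to0$, then $x^k-s^k\to0$.*

(iii) *The modes are the triples $(\zeta,q(\zeta)\eta/q(1),v)$ with $\zeta\in\mathbb T$, $v\ne0$ and $f(\zeta)\eta=-\sum_j\theta_jv_j$. Their slacks are*

$$\sigma_i=\operatorname{Re}\big[\overline{v_i}\,\big(b_i(\zeta)\eta-(Bv)_i-v_i\big)\big]. \tag{17}$$

**Proof.** The Taylor coefficients $\varphi_n$ of $1/f$ tend geometrically to $1/q(1)$. By linearity,

$$x^k=y^k-\sum_{n=0}^k\varphi_n\sum_j\theta_jg_j^{k-n},$$

where $y$ solves $fy=0$ with the same initial points. The sequence $(qy)^k$ is constant for $k\ge-1$. Denoting its value by $q(1)s$, we have $y^k\to s$ geometrically.

Substitution in (16) gives (5), with $e_i^k=(b_iy)^k-s$ and

$$\sum_nh_{ij}(n)\zeta^n=\frac{b_i(\zeta)\theta_j}{f(\zeta)}+B_{ij}. \tag{18}$$

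These matrices satisfy Definition 3.1. The sequences $s^k$ and $(qx)^k/q(1)$ agree at $k=-1$ and have the same increments. This proves (i), and (ii) follows from the formula for $x^k$.

With $\xi=q(\zeta)\eta/q(1)$, the equation $(\zeta-1)\xi=\lambda^tv$ becomes the equation in (iii). For $\zeta\ne1$, (18) gives $\xi-(D(\zeta)v)_i=b_i(\zeta)\eta-(Bv)_i$. For $\zeta=1$, we have $\lambda^tv=0$, so $D(1)v=Bv$. Since $\xi=\eta$ in this case, the same identity holds. $\square$

Put $\theta=\gamma L$ and define, on $\mathbb T$,

$$\Phi:=4\operatorname{Re}[(c-a)\bar c\,]-\theta|c-b|^2,\qquad\Psi:=|b|^2-|c|^2 .$$

Algorithm 4.1 has the form (16), with

$$S_1=V_1,\quad S_2=U,\quad f=c-a,\quad(\theta_1,\theta_2)=(\theta,1),\quad B_{21}=\theta,$$

and with the polynomials $b$ and $a$ in the first and second evaluations, respectively. The case $\Phi\equiv0$ is not covered by Theorem 3.8(ii), so we treat it first.

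**Lemma 4.3.** *Let $c-a=(1-\zeta)q$ satisfy the root condition, and let $M\succeq0$ on $\mathbb T$. Suppose that $\Phi\equiv0$ and that $\Psi$ has no zero in $\mathbb T\setminus\{1\}$. Then $g^k\to0$ for every admissible problem.*

**Proof.** Fix $z\in\Gamma$, and write $x^k,s^k$ for $x^k-z,s^k-z$. Since $qx=q(1)s$ and $1/q$ has absolutely summable Taylor coefficients, (9) gives $\max_{k\le n}\|x^k\|=O(\sqrt{R_n})$. Also,

$$\|g_1^k\|\le\|(bx)^k\|,\qquad g_2^k=((a-c)x)^k-\theta g_1^k .$$

Thus $R_n=O(\sqrt{R_n})$. It follows that $R_n$ and $x^n$ are bounded and, by (9), that $\kappa_i^k:=\kappa_i^k(z)\to0$.

Set $\varepsilon^k=g_1^k-\frac12((b-c)x)^k$. Expanding (7) gives

$$\theta\kappa_1^k+\kappa_2^k+\theta\|\varepsilon^k\|^2=\big\langle((a-c)x)^k,(cx)^k\big\rangle+\tfrac\theta4\|((b-c)x)^k\|^2, \tag{19}$$

$$\kappa_1^k=\tfrac14\big(\|(bx)^k\|^2-\|(cx)^k\|^2\big)+\langle\varepsilon^k,(cx)^k\rangle-\|\varepsilon^k\|^2. \tag{20}$$

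Call a finite sum $\sum_{n,l}\beta_{nl}\langle x^{k-n},x^{k-l}\rangle$ a *form*, and call $\sum_{n,l}\beta_{nl}\cos((n-l)\omega)$ its *symbol*. A form with zero symbol equals $E^{k-1}-E^k$ for another form $E$. This is because $\langle x^{k-n},x^{k-l}\rangle$ differs from $\langle x^k,x^{k-|n-l|}\rangle$ by a telescoping difference.

The right side of (19) has symbol $-\Phi/4=0$, so it equals $E_1^{k-1}-E_1^k$. The sequence $E_1^k$ is bounded and nonincreasing. Hence $\varepsilon^k\to0$, and (20) gives

$$\|(bx)^k\|^2-\|(cx)^k\|^2\to0. \tag{21}$$

On the scalar sequence $x^k=k$, the right side of (19) is $-q(1)k+O(1)$. The coefficients of $E_1$ therefore add up to $q(1)/2\ne0$.

The function $\Psi$ has constant sign on $\mathbb T\setminus\{1\}$. By the Fejér–Riesz theorem, $\pm\Psi=|\chi|^2$ for a real polynomial $\chi$ whose only zero on $\mathbb T$ is $1$. Comparing symbols and using (21), we find a form $E$ with

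$$\|(\chi x)^k\|^2+E^k-E^{k-1}\to0 .$$

After subtracting a multiple of $E_1$, we may assume that the coefficients of $E$ add up to zero. Then $E$ vanishes on constant sequences.

Let $\{X^k\}_{k\in\mathbb Z}$ be any Gram limit of $x^{n_\nu+k}$, where $n_\nu\to\infty$. It is bounded and satisfies

$$\|(\chi X)^k\|^2=E^{k-1}(X)-E^k(X).$$

So $E^k(X)$ is monotone and bounded, and $(\chi X)^k\to0$ as $k\to\pm\infty$. By (4), every Gram limit of shifts of $X$ towards either end is constant. Hence $E^k(X)\to0$ at both ends, and monotonicity gives $E^k(X)\equiv0$. Thus $\chi X=0$, and $X$ is constant.

Since this holds for every Gram limit, $x^k-x^{k-1}\to0$. Both $b-c$ and $a-c$ vanish at $1$, and $\varepsilon^k\to0$. Therefore $g^k\to0$. $\square$

We can now prove the main result.

**Theorem 4.4.** *Algorithm 4.1 is universally convergent if and only if the following conditions hold:*

(i) *$c-a$ satisfies the root condition;*

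(ii) *$\Phi\ge0$ on $\mathbb T$;*

(iii) *on the set $Z:=\{\zeta\in\mathbb T\setminus\{1\}\mid\Phi(\zeta)=0\}$, which may be empty, either $\Psi>0$ everywhere or $\Psi<0$ everywhere.*

*If a condition fails, there is a counterexample in a Euclidean space.*

**Proof.** For $U=T=I$ on $R$, the recursion is $(c-a)x=0$. Write $c-a=(1-\zeta)q$, and suppose that $q(\zeta_0)=0$ with $|\zeta_0|\le1$. Here $\zeta_0\neq0$, since $q(0)=c(0)$. If $\zeta_0=1$, then $x^k=k$ is a divergent solution. Otherwise, the real or imaginary part of $\zeta_0^{-k}$ is one. Thus (i) is necessary, and we assume it from now on.

By Lemma 4.2, a mode satisfies

$$v_2=(a-c)\eta-\theta v_1,\qquad\sigma_1=\operatorname{Re}[\overline{v_1}(b\eta-v_1)],\qquad\sigma_2=\operatorname{Re}[\overline{v_2}\,c\eta],$$

with the polynomials evaluated at $\zeta$. Completing the square gives

$$\theta\sigma_1+\sigma_2=-\tfrac14\Phi|\eta|^2-\theta\big|v_1-\tfrac12(b-c)\eta\big|^2. \tag{22}$$

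For $\zeta\ne1$, the pairs $(\eta,v_1)$ parametrize all $v\in\mathbb C^2$. By (8) and continuity, $M\succeq0$ on $\mathbb T$ is therefore equivalent to (ii). Moreover, $M(\zeta)$ is positive definite wherever $\Phi(\zeta)>0$.

Assume (ii). By (22), a mode is null exactly when $v_1=\frac12(b-c)\eta$ and $\Phi|\eta|^2=0$. For such a mode, $\eta=0$ or $\zeta=1$ would give $v=0$. The null modes thus correspond to $\zeta\in Z$ and $\eta\ne0$, and their slacks are

$$\sigma=\tfrac14\Psi(\zeta)|\eta|^2\,(1,-\theta).$$

By Lemma 3.4, the scheme is nonresonant exactly when (ii) and (iii) hold.

If it is resonant, Lemmas 3.7 and 4.2(i) give a run with $\Gamma=\{0\}$ and $\|(bx)^k\|\ge1$. Hence $x^k\not\to0$.

If it is nonresonant, then $g^k\to0$, by Lemma 3.6 when $\Phi\not\equiv0$ and by Lemma 4.3 when $\Phi\equiv0$. Lemmas 3.5 and 4.2(ii) now give weak convergence to a point of $\Gamma$. $\square$

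## 5. A parallel multistep algorithm

We return to arbitrary $p$ and $r$, and allow each operator its own evaluation point. Let $\gamma,\alpha_i,\beta_j>0$. Let $a,b_1,\dots,b_m$ be real polynomials that vanish at $0$ and equal $1$ at $1$.

**Algorithm 5.1.**

**Initialization:** *Choose the required points $x^{-1},x^{-2},\dots$ in $H_1$.*

**Iterative step:** *For $k\ge0$, compute*

$$x^k=(ax)^k+\gamma\Big(\sum_{i=1}^p\alpha_i(U_i-I)\big((b_ix)^k\big)+\sum_{j=1}^r\beta_jA^*(T_j-I)\big(A(b_{p+j}x)^k\big)\Big).$$

The choice $a=b_i=\zeta$ gives [8, Algorithm 4.1]. Put

$$\theta_i=\gamma\alpha_i,\quad\theta_{p+j}=\gamma L\beta_j,\quad\Theta=\sum_{i=1}^m\theta_i,\quad\pi_i=\theta_i/\Theta,\quad b_0=\sum_{i=1}^m\pi_ib_i,$$

and define, on $\mathbb T$,

$$\Pi:=|1-a|^2+\Theta\operatorname{Re}[(1-a)\overline{b_0}]-\frac{\Theta^2}4\sum_{i=1}^m\pi_i|b_i-b_0|^2 .$$

**Theorem 5.2.** *Assume that $\Pi\not\equiv0$. Algorithm 5.1 is universally convergent if and only if the following conditions hold:*

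(i) *$1-a$ satisfies the root condition;*

(ii) *$\Pi\ge0$ on $\mathbb T$;*

(iii) *no convex combination of the vectors $(|b_1(\zeta)|^2,\dots,|b_m(\zeta)|^2)$, with $\zeta\in\mathbb T\setminus\{1\}$ and $\Pi(\zeta)=0$, has all its coordinates equal.*

**Proof.** Condition (i) is necessary as in Theorem 4.4. Assume it, and apply Lemma 4.2 with $f=1-a$ and $B=0$. For a mode, write

$$v_i=\frac{(a-1)\eta}\Theta+\frac{(b_i-b_0)\eta}2+\varepsilon_i .$$

The mode equation becomes $\sum\pi_i\varepsilon_i=0$, and (17) gives

$$\sum_i\pi_i\sigma_i=-\Theta^{-2}\Pi|\eta|^2-\sum_i\pi_i|\varepsilon_i|^2 .$$

As before, $M\succeq0$ is equivalent to (ii). Under (ii), the assumption $\Pi\not\equiv0$ gives $\det M\not\equiv0$. The null modes are then those with $\zeta\ne1$, $\Pi(\zeta)=0$, $\eta\ne0$ and all $\varepsilon_i=0$.

For a null mode, the last term in

$$\sigma_i=\tfrac14|b_i\eta|^2-\big|v_i-\tfrac12b_i\eta\big|^2$$

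does not depend on $i$. Since $\sum\pi_i\sigma_i=0$, we obtain

$$\sigma_i=\tfrac14|\eta|^2\Big(|b_i|^2-\sum_j\pi_j|b_j|^2\Big).$$

A nonempty family of null modes with total slack zero therefore exists exactly when (iii) fails. Lemmas 3.4–3.7 and 4.2 complete the proof. $\square$

## 6. Applications and special cases

For $a=b=\zeta$ and $c=1$, we have $\Phi=(2-\theta)|1-\zeta|^2$ and $\Psi=0$. Theorem 4.4 thus contains [8, Theorem 3.6] and its Hilbert space version. Likewise, $a=b_i=\zeta$ gives $\Pi=(1-\Theta/2)|1-\zeta|^2$, so Theorem 5.2 contains [8, Theorem 4.2].

The first new case has two independent inertial parameters.

**Corollary 6.1.** *Let $\alpha,\beta\in R$ and $\gamma>0$. The iteration*

$$x^{k+1}=U\Big(x^k+\alpha(x^k-x^{k-1})+\gamma A^*(T-I)\big(A(x^k+\beta(x^k-x^{k-1}))\big)\Big)$$

*is universally convergent if and only if*

$$\gamma L(1-\beta)^2\le2(1-3\alpha),\qquad\gamma L(1+\beta)^2\le2(1+\alpha), \tag{23}$$

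*with the second inequality strict when $\beta\in\{0,-1\}$.*

**Proof.** Here $c=1$, $1-a=(1-\zeta)(1-\alpha\zeta)$ and $1-b=(1-\zeta)(1-\beta\zeta)$. With $t=\operatorname{Re}\zeta$,

$$\Phi=2(1-t)\big[2(1-\alpha-2\alpha t)-\theta(1+\beta^2-2\beta t)\big],\qquad\Psi=2\beta(1+\beta)(1-t).$$

The bracket is affine in $t$, so $\Phi\ge0$ is equivalent to (23). If $\beta\notin\{0,-1\}$, condition (iii) of Theorem 4.4 is automatic. Otherwise it requires $Z=\varnothing$, which means strictness at $t=-1$. The stated conditions imply $-1<\alpha\le1/3$, and hence the root condition. $\square$

For $\alpha=\beta\ge0$, the strict form of the first inequality is the condition of Lorenz and Pock [15] for forward–backward splitting. For directed operators it cannot be enlarged, except that equality is allowed when $\alpha>0$. Negative parameters permit $\gamma>2/L$. For example, $\alpha=-2/3$ and $\beta=-1/2$ allow $\gamma=8/(3L)$, a point at which $\Phi\equiv0$.

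With a second inertial term, the first parameter may exceed the bound $1/3$ of [1, 13]. Apply the step (1), with $\gamma=1/(2L)$, at the point

$$x^k+\tfrac12(x^k-x^{k-1})-\tfrac16(x^{k-1}-x^{k-2}).$$

Then the zeros of $q=1-\zeta/2+\zeta^2/6$ have modulus $\sqrt6$, and

$$\Phi=2(1-t)\big(t^2-\tfrac34t+\tfrac7{36}\big)>0\qquad(t<1).$$

This algorithm is therefore universally convergent.

Constant delays also lead to closed formulas.

**Corollary 6.2.** (i) *For an integer $\delta\ge1$ and $\gamma>0$, the iteration*

$$x^{k+1}=U\big(x^k+\gamma A^*(T-I)(Ax^{k-\delta})\big)$$

*is universally convergent if and only if $\gamma L\le2/(\delta+1)^2$.*

(ii) *In Algorithm 5.1, let $a=\zeta$ and $b_i=\zeta^{\delta_i+1}$, where the integers $\delta_i\ge0$ are not all zero. Put $\bar\delta=\sum\pi_i\delta_i$ and $\Delta=\sum\pi_i(\delta_i-\bar\delta)^2$. The algorithm is universally convergent if and only if*

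$$\gamma\Big(\sum_i\alpha_i+L\sum_j\beta_j\Big)\le\frac2{\bar\delta+\frac12+\sqrt{(\bar\delta+\frac12)^2+\Delta}} .$$

**Proof.** The root condition holds in both cases. Write $\zeta=e^{2i\omega}$, with $0<\omega<\pi$. For $n\ge2$, we have $|\sin n\omega|/\sin\omega<n$, and this quotient tends to $n$ as $\omega\to0$.

In (i),

$$\frac{\Phi}{|1-\zeta|^2}=2-\theta\,\frac{\sin^2((\delta+1)\omega)}{\sin^2\omega},$$

so the assertion follows from Theorem 4.4. In (ii),

$$\frac\Pi{|1-\zeta|^2}=1-\frac\Theta2\sum_i\pi_i\frac{\sin((2\delta_i+1)\omega)}{\sin\omega}-\frac{\Theta^2}8\sum_{i,j}\pi_i\pi_j\frac{\sin^2((\delta_i-\delta_j)\omega)}{\sin^2\omega}.$$

This is strictly larger than its limit at $\omega=0$, which is $1-\Theta(\bar\delta+\frac12)-\Theta^2\Delta/4$. In particular, $\Pi\not\equiv0$. By Theorem 5.2, universal convergence holds exactly when this limit is nonnegative. Solving for $\Theta$ gives the formula. $\square$

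Although $\gamma$ may exceed $2/L$, the constant $2$ still bounds the lasting weight $\lambda_i$ of each evaluation.

**Corollary 6.3.** *If, for every admissible problem and every $s$, the sequences $\{w_i^k\}_k$ of Algorithm 3.2, with $e=0$, converge weakly to a solution, then $\lambda_i<2$ for all $i$.*

**Proof.** Since $\tilde h_{ii}(0)=-\lambda_i$, the mean of $M_{ii}$ over $\mathbb T$ is $\lambda_i(2-\lambda_i)$. If $\lambda_i\ge2$, then $M_{ii}(\zeta)\le0$ at some $\zeta\ne1$. Take the mode at $\zeta$ whose vector $v$ is the $i$-th unit vector. Its slack has $\sigma_j=0$ for $j\ne i$, and $\sigma_i\ge0$ by (8). The scheme is thus resonant, and Theorem 3.8(i) gives a contradiction. $\square$

Finally, in Euclidean space, orthogonal projections, subgradient projectors and the $E$-$\delta$ operators of [8] are directed and satisfy the closedness assumption, see [8, Section 2]. The sufficiency statements above therefore apply to multistep forms of the CQ-algorithm [3], Yang's relaxed CQ-algorithm [22] and the parallel algorithms of [8, Section 5], whenever the problem is consistent.
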